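# Sampled Clipper: The Exact Buffer–Approximation Trade-off for Monotone Submodular Maximization on Streams of Unknown Length

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of a stream must be stored to obtain the guarantee of the offline greedy algorithm? We answer this question for one-pass maximization of a monotone submodular function under a cardinality constraint $k$. The order is adversarial but fixed in advance, the length is unknown, and memory is counted in stored elements.

Suppose that, for every $t$, at most $\beta t+O(k)$ of the first $t$ elements may be held. Up to an arbitrarily small loss, the best factor that a randomized algorithm can guarantee in expectation for all $k$ is $1/(2-\beta)$ with unlimited oracle calls, and $\min\{1/(2-\beta),\,1-1/e\}$ with polynomially many. Thus a fraction $(e-2)/(e-1)\approx 41.8\%$ of the stream is necessary and sufficient to come arbitrarily close to $1-1/e$. Deterministic algorithms remain at $1/2$ for every $\beta<1$.

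The algorithm follows the threshold, buffer and greedy pattern of Zhou and Bilmes' stream clipper, with a random sample as its buffer. Its new components are a one-pass structure that holds threshold solutions of almost every size, and a greedy step that completes all of them at once.

## 1 Introduction

A summary of a large data set should be small and should not repeat itself. The second requirement is commonly expressed by a submodular score. Write $f(A|S)\triangleq f(A\cup S)-f(S)$ for the marginal gain of $A$ given $S$. A function $f:2^V\to\mathbb R$ is submodular if
$$f(v|S)\ge f(v|S')\qquad\text{for all }S\subseteq S'\subseteq V,\ v\notin S'.$$
Throughout, $f$ is also monotone and $f(\emptyset)=0$. The problem is
$$\max_{S\subseteq V,\ |S|\le k}f(S),$$
and $S^*$ denotes an optimal set. The greedy algorithm has approximation factor $1-1/e$ [19]. No larger constant is possible with polynomially many evaluations of $f$, even with randomization [18, 22].

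Greedy needs all the data. When the data is a stream $(v_1,v_2,\dots)$, memory $O(k/\epsilon)$ gives the factor $1/2-\epsilon$ [16], and any constant above $1/2$ requires memory that grows with the stream [9]. Zhou and Bilmes [23] proposed to close the gap with a buffer. Their stream clipper selects elements above one threshold, buffers elements above a lower one, and finishes greedily from the buffer. It comes close to greedy in their experiments, but their bounds above $1/2$ depend on the data and its order. We determine what a buffer of a given size is worth in the worst case.

**Model.** We use the element-store model [14]. An algorithm may evaluate $f$ on any set formed from its stored elements and the current element. Discarded elements are lost. As in [23], a summary of $V=\{v_1,\dots,v_n\}$ may be requested at any time $n$, and $n$ is not known beforehand. The answer must consist of at most $k$ stored elements.

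An algorithm *uses memory $M(t)$* if it holds at most $M(t)$ elements after processing $v_t$, for every input and every outcome of its random choices. It *has factor $\rho$* if its answer $S$ satisfies $\mathbb E f(S)\ge\rho f(S^*)$ for every function, order and request time fixed in advance. We count oracle calls and allow exact computation with real numbers.

### 1.1 Related Work

For memory independent of $n$, the picture is complete. The swapping algorithm of Chakrabarti and Kale [6] has factor $1/4$ and stores $k$ elements. Sieve-streaming [3] has factor $1/2-\epsilon$, and Kazemi et al. [16] reduced its memory to $O(k/\epsilon)$. The optimal small-memory factors for matroid and knapsack constraints were found recently [11]. If the order is uniformly random, small memory suffices for $1-1/e-\epsilon$ [1, 17]. Subsampling a stream has been used to save oracle calls and to handle non-monotone objectives [8].

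Several lower bounds show that larger factors need large memory. Norouzi-Fard et al. [20] proved that exceeding $1/2$ needs memory $\Omega(n/k)$ when only feasible sets can be queried. With unrestricted queries, Huang et al. [14] proved $\Omega(n/k^2)$ for factors above $2-\sqrt2$. Feldman et al. [9] proved that $1/2+\epsilon$ needs $\Omega(\epsilon n/k^3)$ bits, even if elements can be encoded arbitrarily. These results do not say which factor becomes available once a constant fraction of the stream can be stored.

Zhou and Bilmes [23] address that range. They argue that the $1/2$-hardness of Buchbinder et al. [5] for deterministic online algorithms survives any buffer of at most $n-k$ elements. This suggests that a buffer has no worst-case value until it holds almost everything. We prove a statement of this kind for deterministic algorithms, and show that randomized algorithms behave differently.

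### 1.2 Our Approach

For memory $\beta t+O(k)$ and unknown stream length, the supremum of the factors that can be guaranteed for all $k$ is as follows (Corollary 1).

| Algorithms | Optimal factor |
|---|---|
| Randomized, unlimited oracle calls | $1/(2-\beta)$ |
| Randomized, polynomially many oracle calls | $\min\{1/(2-\beta),\ 1-1/e\}$ |
| Deterministic, $\beta<1$ | $1/2$ |

The two terms in the second row meet at $\beta^*=(e-2)/(e-1)$. Below $\beta^*$, unlimited computation does not improve the factor. Above $\beta^*$, additional memory does not help an efficient algorithm.

The first row is attained by sieve-streaming, a uniform sample and exhaustive search. The main work is the second row. Replacing exhaustive search by greedy as a black box would multiply the factor by $1-1/e$, and we must avoid any such loss.

The starting point is to build a threshold solution and extend it greedily from the sample. The threshold limits the damage done by each optimal element that the sample misses. This analysis is tight only if the two stages together select about $k$ elements. However, their total size can jump when the threshold moves slightly. The same obstacle occurs in Lagrangian algorithms for $k$-median [15, 2], and a stream cannot be rerun to tune the threshold.

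We remove the obstacle in two steps.

1. During the pass we maintain a *ladder* of weighted mixtures of sets. Each mixture behaves like a threshold solution. Their sizes range from $0$ to at least $2k$ in small steps.
2. At a request we choose a single set $Y$ from the buffer that extends every mixture well. Only then do we pick the mixture whose size is about $k-|Y|$.

The second step combines decreasing thresholds [4], the distorted objective of [7, 12], and multiplicative weights [10], which were applied to several submodular objectives in [21]. Its random delays play a role similar to the random arrival times in [1, 17]. A potential for each optimal element accounts for the possibility that it was not sampled.

Our hard functions are a variant of the coverage functions of Feldman et al. [9]. We hide many optimal elements in each block, tune the coverage rates to $\beta$, and let the blocks grow geometrically.

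## 2 Sampled Clipper

We give a naïve version that ends with exhaustive search, then an advanced version that makes polynomially many oracle calls. Their guarantees are stated in Section 2.3, and all proofs are in the appendix. Fix $\beta\in[0,1]$ and $0<\epsilon\le1/64$. The constant in $O(\epsilon)$ is absolute, while $O_\epsilon(\cdot)$ hides a dependence on $\epsilon$ only. Both versions use the following two routines.

**The buffer.** Let $r=\max\{0,\beta-\epsilon\}$ and $T=-\ln(1-r)$. Each arriving element $v$ draws an independent exponential label $\ell_v$ of mean $1$. It enters the buffer $B$ if $\ell_v\le T$, which has probability $r$. If $|B|$ would ever exceed $\beta t+\epsilon^{-2}$ at time $t$, the buffer *overflows* and accepts nothing further.

**The scale.** We run the algorithm of [6] in the background. It is deterministic, stores $k$ elements, makes $O(1)$ oracle calls per arrival, and always holds a feasible set worth at least a quarter of the current optimum. Let $E_t$ be the largest value it has held up to time $t$.

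For each power of two $G$, a separate copy of our algorithm processes the elements $v_t$ with $\epsilon G\le E_t\le G/4$. The copy is deleted once $E_t>G/4$. At most $O(\log(1/\epsilon))$ copies exist at a time, and they share $B$. A request at time $n$ is answered by the copy with the least $G\ge4E_n$. If $E_n=0$, we return $\emptyset$.

From now on, $G$ refers to the answering copy, $W$ is the suffix of the stream that it has processed, and $O\triangleq S^*\cap W$. None of these depends on the labels.

### 2.1 Naïve Sampled Clipper

> **Algorithm 1:** `naive_sampled_clipper`
>
> *Initialize:* $S_\tau\leftarrow\emptyset$ for each power $\tau$ of $1+\epsilon$ in $[G/(64k),\,G/k]$.
>
> 1. On arrival of $v$: for each $\tau$, add $v$ to $S_\tau$ if $f(v|S_\tau)\ge\tau$ and $|S_\tau|<k$.
> 2. On request: return the best subset of $B\cup\bigcup_\tau S_\tau$ with at most $k$ elements.

The buffer is expected to contain a fraction $r$ of $O$. A threshold solution fills the places of the missing elements.

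### 2.2 Advanced Sampled Clipper

A *mixture* $\mu$ is a finite list of entries $(a,S)$, each with a weight $a>0$ and a set $S$. We write
$$\mu[g]\triangleq\sum_{(a,S)\in\mu}a\,g(S),\qquad\|\mu\|\triangleq\mu[1].$$
The weights need not sum to one. The mixture $\alpha\mu+(1-\alpha)\mu'$ is formed by scaling the weights and concatenating the lists.

Set
$$m=\lceil600\,\epsilon^{-2}\ln(1/\epsilon)\rceil,\qquad w=\lceil k/m\rceil,\qquad A=\frac{k}{\epsilon G}.$$
We assume $k\ge m$, so that $k/m\le w\le2k/m$. The ladder has rungs $i=0,\dots,m$. Rung $i$ holds a mixture $\mu_i$ and an integer $z_i$, its *nominal size*.

> **Algorithm 2:** `ladder`
>
> *Initialize:* $\mu_0$ is empty and $z_0=0$. For $i\ge1$, $\mu_i\leftarrow\{(A,\emptyset)\}$ and $z_i\leftarrow2iw$.
>
> On arrival of $v$, for $i=1,\dots,m$ in this order:
>
> 1. If $\mu_i[f(v|\cdot)]\le1$, go to the next rung.
> 2. Add $v$ to every set of $\mu_i$, and increase $z_i$ by one.
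> 3. Delete the entries of $\mu_i$ whose sets have $6k$ elements.
> 4. If $z_i=(2i+1)w$, choose $\alpha$ with $\alpha z_i+(1-\alpha)z_{i-1}=2iw$, and set $\mu_i\leftarrow\alpha\mu_i+(1-\alpha)\mu_{i-1}$ and $z_i\leftarrow2iw$.

Line 1 compares the average gain of $v$ with the threshold $1/\|\mu_i\|$. A rung never refuses an element for lack of room. When it has grown too much, Line 4 restores its nominal size by averaging it with the rung below. Between arrivals we always have $2iw\le z_i<(2i+1)w$, so $1/2<\alpha\le2/3$ in Line 4.

At a request, let $\nu_i$ consist of the entries of $\mu_i$ with $|S|\le z_i+\epsilon k$, and define
$$h_i(Y)\triangleq\nu_i[f(Y|\cdot)].$$
Each $h_i$ is normalized, monotone and submodular, and $h_0=0$. Set
$$L=\min\{1,\ln(1+e^T)\},\qquad\rho=1-e^{-L}=\min\Big\{1-\frac1e,\ \frac1{2-r}\Big\},\qquad\theta=\frac1{8\sqrt k}.$$

The final step builds $Y$ over a continuous time $s\in[0,L]$. Given targets $H_0,\dots,H_m$, it measures its progress on rung $i$ by
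$$\Psi_i(s)\triangleq e^s\big(h_i(Y)-H_i\big)+H_i-|Y|,\tag{1}$$
where $Y$ is the set at time $s$.

> **Algorithm 3:** `final_greedy`
>
> For each multiple $\omega$ of $\epsilon G$ in $[0,G]$:
>
> 1. Set $H_i\leftarrow\max\{0,\ \omega\|\nu_i\|-\nu_i[f]\}$ for all $i$, and $Y\leftarrow\emptyset$. Give each $v\in B\cap W$ a meter $a_v\leftarrow0$.
> 2. Let $s$ increase from $0$ until $s=L$ or $|Y|=2k$, under these rules.
>    - At each multiple of $1/k$ and after each insertion, *update* the probability vector $\lambda_i\propto e^{-\theta\Psi_i(s)}$, $0\le i\le m$, and set $h\leftarrow\sum_i\lambda_ih_i$.
>    - An element $v$ is *active* while $v\notin Y$, $a_v<T$ and $h(v|Y)\ge e^{-s}$. The meter of an active element runs at unit speed, and other meters stand still.
>    - When $a_v$ reaches $\ell_v$, insert $v$ into $Y$.
> 3. For every set $S$ of every $\nu_i$, trim $S\cup Y$ to at most $k$ elements and record the result.
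>
> Return the best recorded set.

To *trim* a set, list it in any order, compute the gain of each element over its predecessors, and keep the $k$ elements with the largest gains. If nothing is recorded, the algorithm returns $\emptyset$.

The updates divide each run into at most $3k$ intervals. Within an interval, $h$ and $Y$ are fixed. The time of the next insertion can therefore be computed from the labels, the meters and the values $h(v|Y)$.

### 2.3 Approximation Bound

The two shared routines cost only $O(\epsilon)$ in the factor.

**Lemma 1.** *The buffer overflows with probability at most $\epsilon$. If $f(S^*)>0$, the answering copy exists, and*
$$f(S^*)\le G\le8f(S^*),\qquad f(O)\ge(1-32\epsilon)f(S^*).$$

**Theorem 1.** *For every $k$, the naïve version uses memory $\beta t+O(k\epsilon^{-1}\log(1/\epsilon))$ and has factor $1/(2-\beta)-O(\epsilon)$.*

A threshold solution that never fills up has two useful properties. Every element has a small gain with respect to it, and its value is at least its size times the threshold. The ladder provides both at almost every size, with the threshold scaled to $1$.

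**Lemma 2.** *Let $k\ge m$. Each rung has at most $3^{7m}$ entries at all times. At a request, $z_m\ge2k$, consecutive nominal sizes differ by at most $\epsilon k$, and for every $i$,*
$$h_i(v)\le1\quad\text{for all }v\in W,\tag{2}$$
$$\nu_i[f]+4\epsilon G\|\nu_i\|\ge z_i-\epsilon k.\tag{3}$$

The next lemma says that one set $Y$ serves every rung.

**Lemma 3.** *There is $k_0(\epsilon)=O(\epsilon^{-3})$, with $k_0\ge m$, such that the following holds for $k\ge k_0$. Fix a run of Algorithm 3 with $\omega\le f(O)$, using a buffer without the overflow rule. With probability at least $1-\epsilon$, its final set satisfies $|Y|\le(1+2\epsilon)k$ and*
$$e^Lh_i(Y)\ge(e^L-1)H_i+|Y|-(1+2\epsilon)k\qquad\text{for all }i.\tag{4}$$

**Theorem 2.** *For $k\ge k_0(\epsilon)$, the advanced version uses memory $\beta t+O_\epsilon(k)$ and has factor*
$$\min\Big\{\frac1{2-\beta},\ 1-\frac1e\Big\}-O(\epsilon).$$
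*It makes $O_\epsilon(1)$ oracle calls per arrival and $O_\epsilon(nk)$ per request. For $k<k_0(\epsilon)$, the naïve version attains at least this factor with $n^{O_\epsilon(1)}$ calls per request.*

**Remarks.** The constant in $O_\epsilon(k)$ is $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$, so we make no claim that the advanced version is practical. It evaluates $f$ on sets of up to $8k$ elements.

The lower threshold of stream clipper has a counterpart here. Suppose that $\mu_i[f(v|\cdot)]<e^{-L}$ on every rung after $v$ is processed. Insertions, deletions and averaging preserve these inequalities, so $v$ never becomes active and this copy need not buffer it. The two thresholds of a rung are thus in the ratio $e^{-L}=1-\rho$.

## 3 Hardness

Fix an integer $p\le k$ and a number $b\in[0,1]$. Set
$$q=\lfloor k/p\rfloor,\qquad c=\frac1{2-b},\qquad x_i=\frac{c}{p-i+1}\quad(1\le i\le p).$$
The stream consists of consecutive blocks $V_1,\dots,V_p$. Block $V_i$ contains a hidden set $O_i$ of $q$ elements.

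To define the objective, give each $v\in V_i$ an independent coin that shows tails with probability $e^{-x_i/q}$. Let $C_v$ be the event that the coin of $v$ shows heads and all coins of $O_1\cup\dots\cup O_{i-1}$ show tails. Then
$$f(S)\triangleq\Pr\Big[\bigcup_{v\in S}C_v\Big]\tag{5}$$
is a weighted coverage function. Its values on the elements seen up to any point of block $i$ do not depend on $O_i,\dots,O_p$ or on the rest of the stream. Hence no number of queries reveals anything about $O_i$ before block $i$ has ended.

**Lemma 4.** *The function (5) has $f(S^*)\ge1-p^{-1/2}$. If $|S|\le k$ and $|S\cap O_i|\le bq$ for all $i$, then*
$$f(S)\le\frac1{2-b}+\frac{1+\ln p}{p}+\frac1q.$$

**Theorem 3.** *For every $\epsilon>0$ there are $k_1$ and $\delta>0$ such that the following hold for all $k\ge k_1$. They hold for weighted coverage functions given by an oracle, even if the algorithm has unlimited oracle calls and unlimited storage for data other than elements.*

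1. *A randomized algorithm that does not know $n$ and has $\limsup_tM(t)/t\le\beta\le1$ has factor at most $1/(2-\beta)+\epsilon$. If $M(t)\le\beta t+Ck$, this already holds on streams of length $O_{\epsilon,C}(k)$.*
2. *A deterministic algorithm that does not know $n$, and for which $t-M(t)$ is unbounded above, has factor at most $1/2+\epsilon$.*
3. *A randomized algorithm that knows $n\ge k$ and stores at most $\delta n$ elements has factor at most $1/2+\epsilon$.*

**Corollary 1.** *Fix $\beta\in[0,1]$, and consider algorithms that do not know $n$ and use memory $\beta t+O(k)$. The supremum of the factors that they can guarantee for all $k$ is:*

- *$1/(2-\beta)$ for randomized algorithms;*
- *$\min\{1/(2-\beta),1-1/e\}$ for randomized algorithms making $\mathrm{poly}(n,k)$ oracle calls;*
- *$1/2$ for deterministic algorithms, if $\beta<1$.*

*In both randomized cases, the supremum is at least $1-1/e$ exactly when $\beta\ge(e-2)/(e-1)$.*

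**Remarks.** Knowing the length can help. The two-player protocol of [9], applied to the two halves of the stream, is a deterministic algorithm with factor $2/3$ that stores $n/2+O(k^2)$ elements. So part 2 of Theorem 3 needs $n$ to be unknown. For known $n$, Theorems 1 and 2 remain valid and part 3 shows that linear memory remains necessary, but we do not determine the exact curve.

## 4 Conclusion

On a stream of unknown length, randomized algorithms that hold a fraction $\beta$ of the elements can approach the factor $1/(2-\beta)$, and for large $k$ they cannot do better. Polynomially many oracle calls suffice until the curve meets $1-1/e$, at about $41.8\%$ of the stream. A uniform sample, together with $O_\epsilon(k)$ elements chosen by thresholds, is an optimal way to use this memory. The exact curves for known length, and for matroid and knapsack constraints, are left open.

## A Proof of Lemma 1

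If $\beta\le\epsilon$, the buffer is empty. Otherwise $r=\beta-\epsilon$, and Hoeffding's inequality [13] bounds the probability of overflow by
$$\sum_{t\ge1}e^{-2(\epsilon t+\epsilon^{-2})^2/t}\le e^{-4/\epsilon}\sum_{t\ge1}e^{-2\epsilon^2t}\le\frac{e^{-4/\epsilon}}{2\epsilon^2}\le\epsilon.$$

The choice of $G$ gives $f(S^*)\le4E_n\le G<8E_n\le8f(S^*)$. In particular $\epsilon G\le E_n\le G/4$, so the copy exists.

Since $E_t$ is non-decreasing, the copy has missed only a prefix on which $E_t<\epsilon G$. Every feasible subset of that prefix has value less than $4\epsilon G\le32\epsilon f(S^*)$. Subadditivity now gives the bound on $f(O)$. ∎

In Appendices B–E we analyze the algorithms without the overflow rule, so that $B=\{v:\ell_v\le T\}$. Restoring the rule changes the expected value by at most $\epsilon f(S^*)$. We also assume $f(S^*)>0$, and use $1/(2-r)\ge1/(2-\beta)-\epsilon$.

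## B Proof of Theorem 1

We first record a standard fact. Let $g$ be normalized, monotone and submodular. Order a set $Z$, and let $Z_{<v}$ be the set of predecessors of $v$. Submodularity gives
$$g(Z')\ge\sum_{v\in Z'}g(v|Z_{<v})\qquad\text{for all }Z'\subseteq Z,\tag{6}$$
with equality for $Z'=Z$. Hence a uniformly random $d$-subset of $Z$ has expected value at least $(d/|Z|)\,g(Z)$. Likewise, trimming a set $Z$ with $|Z|>k$ retains at least a fraction $k/|Z|$ of its value.

For the analysis, pad $O$ to exactly $k$ elements with dummies that always have gain zero, and sample each dummy independently with probability $r$. Condition on $j=|O\setminus B|$. Then $O\cap B$ is a uniformly random $(k-j)$-subset of $O$.

Let $\tau^*=f(O)/(k+j)$. Lemma 1 gives $G/16\le f(O)\le G$, so $\tau^*\in[G/(32k),G/k]$. Therefore Algorithm 1 uses some $\tau\in[(1-\epsilon)\tau^*,\tau^*]$.

Let $P$ consist of the first $\min\{j,|S_\tau|\}$ elements of $S_\tau$. This set is determined by $j$. After the dummies are removed, $Z=P\cup(O\cap B)$ is one of the sets searched in Line 2.

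*Case 1: $|S_\tau|<j$.* The set $P=S_\tau$ never filled up, so $f(o|P)\le\tau$ for all $o\in O$. Thus
$$f(Z)\ge f(O)-j\tau\ge k\tau^*.$$

*Case 2: $|S_\tau|\ge j$.* Now $f(P)\ge j\tau$. Applying (6) to $f(\cdot|P)$ gives
$$\mathbb E[f(Z)\mid j]\ge\frac jkf(P)+\frac{k-j}{k}f(O)\ge(1-\epsilon)\tau^*\,\frac{j^2+(k-j)(k+j)}{k}=(1-\epsilon)k\tau^*.$$

Since $\mathbb Ej=(1-r)k$, Jensen's inequality yields
$$\mathbb Ef(Z)\ge(1-\epsilon)f(O)\,\mathbb E\frac{k}{k+j}\ge\frac{(1-\epsilon)f(O)}{2-r}.$$
Lemma 1 gives the factor. Each of the $O(\log(1/\epsilon))$ copies stores $O(k/\epsilon)$ elements, which gives the memory bound. ∎

## C Proof of Lemma 2

The bounds $2iw\le z_i<(2i+1)w$ imply
$$z_m\ge2k,\qquad z_i\le5k,\qquad0<z_i-z_{i-1}\le3w\le\epsilon k.$$

For the analysis, let $\bar\mu_i$ be the mixture obtained if Line 3 freezes entries instead of deleting them. A frozen entry is ignored in Line 1 and receives no more elements, but it takes part in averaging. Thus $\mu_i$ is the unfrozen part of $\bar\mu_i$.

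Put $x=\epsilon/44$ and $\kappa=11x^2$, so that $\kappa\le x$. We claim that whenever rung $i$ has finished processing an element:

- **(I1)** $\|\bar\mu_i\|\le A$.
- **(I2)** $\mu_i[f(u|\cdot)]\le1$ for every element $u$ processed so far.
- **(I3)** $\bar\mu_i[f]+4\epsilon G\|\bar\mu_i\|\ge z_i$.
- **(I4)** $\bar\mu_i\big[e^{x(|S|-z_i)/w}\big]\le Ae^{\kappa i}$.

All four are trivial for rung $0$. They hold initially for the other rungs, where (I3) follows from $4\epsilon GA=4k\ge2mw$.

*Lines 1–3.* If the rung skips $v$, then (I2) holds for $v$ and nothing changes. Otherwise the gain of $v$ becomes zero, and other gains cannot increase. The left side of (I3) grows by more than one, while $z_i$ grows by one. In (I4), the difference $|S|-z_i$ is unchanged for unfrozen entries and decreases for frozen ones. Freezing can only decrease the left side of (I2).

*Line 4.* Rung $i-1$ has already processed $v$. Conditions (I1)–(I3) are preserved by convex combinations, and the new $z_i$ is the same convex combination of the two nominal sizes.

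For (I4), put $y=x(2iw-z_{i-1})/w$. Then $0<y\le2x$ and $\alpha x=(1-\alpha)y$. The new left side is at most
$$Ae^{\kappa i}\big(\alpha e^x+(1-\alpha)e^{-y-\kappa}\big).$$
We use $e^u\le1+u+u^2$ for $u\le1$, together with $\alpha\le2(1-\alpha)$ and $y+\kappa\le3x$. The factor in parentheses is at most
$$1+\alpha x^2+(1-\alpha)\big((y+\kappa)^2-\kappa\big)\le1+(1-\alpha)(2x^2+9x^2-\kappa)=1.$$
This proves the claim.

*Inequalities (2) and (3).* Inequality (2) follows from (I2). By (I4) and $k/w\ge m/2$, the entries of $\bar\mu_i$ with $|S|>z_i+\epsilon k$ have total weight at most
$$A\exp(\kappa m-x\epsilon m/2)=A\exp(-m\epsilon^2/176)\le\epsilon^3A.$$
They include all frozen entries, so removing them leaves exactly $\nu_i$. Every set has at most $6k$ elements, and hence value at most $6f(S^*)\le6G$. The removal therefore lowers the left side of (I3) by at most
$$\epsilon^3A(6+4\epsilon)G=\epsilon^2(6+4\epsilon)k\le\epsilon k.$$
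This proves (3).

*Number of entries.* Trace an entry of $\mu_i$ back to an initial entry. Each averaging in its history multiplies its weight by at least $1/3$.

At such a step the entry is either copied up one rung or stays on its rung. The first happens at most $m$ times. In the second case the entry has received $w$ new elements since its previous averaging, or since the start. That happens at most $6k/w\le6m$ times.

Every entry thus has weight at least $3^{-7m}A$, and (I1) bounds their number by $3^{7m}$. ∎

## D Proof of Lemma 3

The functions $h_i$ and the targets $H_i$ do not depend on the labels. Since $\omega\le f(O)$, monotonicity and (2) give
$$0\le H_i\le h_i(O)\le k.$$

For the analysis, give a meter to every element of $W$, under the same rules. An element outside $B$ has $\ell_v>T$. Its meter stops at $T$ at the latest, so it is never inserted and the run is unchanged. We ignore ties between insertion times, which have probability zero. Let $\zeta\le L$ be the time at which the run stops.

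**Step 1: from all rungs to their weighted average.** Let $\lambda^j$ be the weight vector on the $j$-th interval. Let $\Delta^j$ be the change in $(\Psi_0,\dots,\Psi_m)$ over that interval, including any insertion at its end. Put $\Gamma=\sum_j\langle\lambda^j,\Delta^j\rangle$.

Between insertions, $\Psi_i$ has derivative $e^s(h_i(Y)-H_i)$, whose absolute value is at most $2ek$. Inserting $v$ changes $\Psi_i$ by $e^sh_i(v|Y)-1\in[-1,e-1]$. Intervals have length at most $1/k$, so $|\Delta_i^j|\le3e-1<8$.

Since $8\theta\le1$, the $j$-th interval multiplies $\sum_ie^{-\theta\Psi_i}$ by
$$\sum_i\lambda_i^je^{-\theta\Delta_i^j}\le\exp\big(-\theta\langle\lambda^j,\Delta^j\rangle+64\theta^2\big).$$
All $\Psi_i$ start at zero, and there are at most $3k$ intervals. Taking logarithms gives
$$\min_i\Psi_i(\zeta)\ge\Gamma-8\sqrt k\,\big(\ln(m+1)+3\big).\tag{7}$$

**Step 2: one term for each optimal element.** For $o\in O$, let $N_o(s)$ indicate that $o$ has been inserted by time $s$. Let $g_o(s)=e^sh(o|Y)$, where $h$ and $Y$ are taken just before time $s$.

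Only active elements are inserted, so every insertion contributes a non-negative amount to $\Gamma$. We keep only the insertions of elements of $O$. For the continuous part, submodularity gives
$$H_i-h_i(Y)\le h_i(O)-h_i(Y)\le\sum_{o\in O}h_i(o|Y).$$
Consequently
$$\Gamma\ge\sum_{o\in O}\Big(\int_0^\zeta(g_o-1)\,dN_o-\int_0^\zeta g_o\,ds\Big).\tag{8}$$

**Step 3: a potential for one element.** Fix $o$ and omit its subscript. Let $\sigma$ be the first time at which $o$ is inserted, its meter reaches $T$, or the run stops. Define
$$U(s)=1-e^{a(s)}\big(s-a(s)\big).$$
We have $0\le a(s)\le s\le1$ and $e^a(1-a)\le1$. Hence $0\le U\le1$, and $U(0)=1$.

Before time $\sigma$ there are two possibilities. If $o$ is active, then $a'=1$ and $U'=U-1$. Otherwise $a'=0$, $g<1$ and $U'=-e^a\le-1$. In both cases $g+U'\le(g-1+U)\,a'$. Integrating gives
$$\int_0^\sigma g\,ds\le1-U(\sigma)+\int_0^\sigma(g-1+U)\,da.\tag{9}$$

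The meter does not move after $\sigma$. There are three cases.

- If $o$ is inserted at $\sigma$, then $g=0$ afterwards, and $U(\sigma)=\int_0^\zeta U\,dN$.
- If the meter reaches $T$ without an insertion, then $N=0$ throughout. By (2), $g(s)\le e^s$. The choice of $L$ gives $e^L\le1+e^T$, so
$$\int_\sigma^\zeta g\,ds\le e^L-e^\sigma\le1-e^T\big(e^{\sigma-T}-1\big)\le1-e^T(\sigma-T)=U(\sigma).$$
- Otherwise $\sigma=\zeta$, $N=0$ throughout, and $U(\sigma)\ge0$.

In every case, (9) yields
$$\int_0^\zeta g\,ds\le1-\int_0^\zeta U\,dN+\int_0^\zeta(g-1+U)\,da.$$

Put $\xi_o=\max\{g_o-1,0\}+U_o$, which lies in $[0,e]$. It equals $g_o-1+U_o$ wherever $N_o$ or $a_o$ increases. Substituting into (8) and using $|O|\le k$, we obtain
$$\Gamma\ge-k+X,\qquad X\triangleq\sum_{o\in O}\int_0^\zeta\xi_o\,d(N_o-a_o).\tag{10}$$

**Step 4: concentration.** Let $\mathcal F_s$ be generated by the identities and times of the insertions up to time $s$. It does not record which of the other elements lie in $B$. This history determines $Y$, the weights and all meters, and each $\xi_o$ is predictable.

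For an element $v$ not yet inserted, the history reveals only that $\ell_v>a_v(s)$. By memorylessness, given $\mathcal F_s$, the residual labels $\ell_v-a_v(s)$ of these elements are independent exponentials of mean $1$. So $N_o$ has the continuous compensator $a_o$.

No two of the $N_o$ jump together. The processes $N_o-a_o$ are therefore orthogonal martingales with predictable quadratic variations $a_o\le1$. It follows that
$$\mathbb EX=0,\qquad\mathbb EX^2=\sum_{o\in O}\mathbb E\int_0^\zeta\xi_o^2\,da_o\le e^2k.$$

Choose $k_0=O(\epsilon^{-3})$ so that every $k\ge k_0$ satisfies
$$k\ge m,\qquad\frac{e^2}{\epsilon^2k}\le\epsilon,\qquad8\sqrt k\,\big(\ln(m+1)+3\big)\le\epsilon k.$$
By Chebyshev's inequality, $X\ge-\epsilon k$ with probability at least $1-\epsilon$. On that event, (7) and (10) give
$$\Psi_i(\zeta)\ge-(1+2\epsilon)k\qquad\text{for all }i.$$

Since $\Psi_0=-|Y|$, we get $|Y|\le(1+2\epsilon)k<2k$. The run therefore stopped at $\zeta=L$, and (4) follows from (1). ∎

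## E Proof of Theorem 2

Consider the run with $f(O)-\epsilon G<\omega\le f(O)$, and suppose that the conclusion of Lemma 3 holds. Add $e^L\nu_i[f]$ to both sides of (4). Using $H_i\ge\omega\|\nu_i\|-\nu_i[f]$ and then (3), we get
$$\begin{aligned}e^L\,\nu_i[f(\cdot\cup Y)]&\ge(e^L-1)\,\omega\|\nu_i\|+\nu_i[f]+|Y|-(1+2\epsilon)k\\&\ge\big((e^L-1)\omega-4\epsilon G\big)\|\nu_i\|+\big(z_i+|Y|-(1+3\epsilon)k\big).\end{aligned}\tag{11}$$

Choose the least $i$ for which the last term is positive. Such an $i$ exists because $z_m\ge2k$, and $i\ge1$ because $|Y|\le(1+2\epsilon)k$. Minimality and Lemma 2 give $z_i+|Y|\le(1+4\epsilon)k$.

For this $i$, (11) shows that $\nu_i$ is non-empty and contains a set $S$ with
$$f(S\cup Y)\ge\rho\,\omega-4\epsilon G,\qquad|S\cup Y|\le(1+5\epsilon)k.$$
By (6), trimming loses at most a factor $1+5\epsilon$. By Lemma 1, the recorded set has value at least $(\rho-O(\epsilon))f(S^*)$. This happens with probability at least $1-\epsilon$, which proves the factor.

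By Lemma 2, each copy stores at most $6km\,3^{7m}$ elements and makes $O(m\,3^{7m})$ oracle calls per arrival. A request involves $O(1/\epsilon)$ runs of at most $3k$ intervals, each needing $O_\epsilon(n)$ calls. Trimming needs $O_\epsilon(k)$ further calls.

For $k<k_0$, Theorem 1 applies, and its search examines at most $(n+1)^{k_0}$ sets. ∎

## F Proof of Lemma 4

The set $\bigcup_iO_i$ has at most $k$ elements. If one of its coins shows heads, then $C_v$ occurs for such an element $v$ in the earliest possible block. Since $c\ge1/2$,
$$f(S^*)\ge1-e^{-\sum_ix_i}\ge1-p^{-1/2}.$$

Now let $S$ satisfy the hypotheses, and put
$$b_i=\frac{|S\cap O_i|}{q},\qquad d_i=\frac{|(S\cap V_i)\setminus O_i|}{q},\qquad Q_i=\exp\Big(-\sum_{l\le i}x_l(1+d_l)\Big).$$
Let $D_i$ be the event that all of the following hold:

- the coins of $O_1\cup\dots\cup O_{i-1}$ show tails;
- the coins of $S\cap(V_1\cup\dots\cup V_i)$ show tails;
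- some coin of $O_i\setminus S$ shows heads.

These events are disjoint, and on each of them no $C_v$ with $v\in S$ occurs. Their probabilities are
$$\Pr[D_i]=Q_{i-1}\,e^{-x_i(b_i+d_i)}\big(1-e^{-x_i(1-b_i)}\big)=Q_i\big(e^{x_i(1-b_i)}-1\big)\ge Q_i\,x_i(1-b_i).$$

We have $(p-l+1)x_l=c$ and $\sum_l(b_l+d_l)\le k/q\le p(1+1/q)$. Therefore
$$\prod_iQ_i=\exp\Big(-c\sum_l(1+d_l)\Big)\ge\prod_ie^{-c(2-b_i)-1/q},\qquad\prod_ix_i=\frac{c^p}{p!}.$$

Since $c\le1$, the function $y\mapsto(1-y)e^{-c(2-y)}$ is non-increasing on $[0,1]$. At $y=b_i\le b$ it is thus at least $(1-b)/e$. The inequality of arithmetic and geometric means now gives
$$1-f(S)\ge p\Big(\prod_i\Pr[D_i]\Big)^{1/p}\ge\frac{p}{e\,(p!)^{1/p}}\;c(1-b)\,e^{-1/q}.$$

Finally, $c(1-b)=1-c$ and $p!\le ep\,(p/e)^p$. Hence
$$1-f(S)\ge(1-c)\exp\Big(-\frac{1+\ln p}{p}-\frac1q\Big)\ge1-c-\frac{1+\ln p}{p}-\frac1q.\qquad∎$$

## G Proof of Theorem 3

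Let $\eta\in(0,1/2]$ be a sufficiently small constant multiple of $\min\{\epsilon,1\}$. Choose $p$, and then $k_1\ge p$, so that for all $k\ge k_1$,
$$p^{-1/2}+\frac{1+\ln p}{p}\le\eta,\qquad\frac1q+pe^{-2\eta^2q}\le\eta.$$
Elements are named by their positions in the stream.

**A bound for randomized algorithms.** Suppose the block lengths are fixed so that the memory bound at the end of each block $i$ is at most $\gamma|V_i|$. Use (5) with $b=\min\{1,\gamma+\eta\}$, and choose the $q$-sets $O_i\subseteq V_i$ uniformly and independently.

Let $K_i$ be the part of $V_i$ that is stored at the end of block $i$. It is determined by the algorithm's random choices and by $O_1,\dots,O_{i-1}$, so it is independent of $O_i$. Hoeffding's inequality for sampling without replacement [13] gives
$$\Pr\big[|K_i\cap O_i|>bq\big]\le e^{-2\eta^2q}.$$

The answer $S$ satisfies $S\cap V_i\subseteq K_i$, and $f\le1$. By Lemma 4 and a union bound,
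$$\mathbb Ef(S)\le\frac1{2-b}+2\eta,\qquad f(S^*)\ge1-\eta.$$
So for some fixed choice of the hidden sets, the factor is at most
$$\frac1{2-\min\{1,\gamma\}}+O(\eta).\tag{12}$$

**Part 1.** Choose an integer $t_0$ such that $M(t)\le(\beta+\eta)t$ for all $t\ge t_0$. Take
$$|V_1|=\max\{t_0,q\},\qquad|V_i|=\Big\lceil\frac{|V_1|+\dots+|V_{i-1}|}{\eta}\Big\rceil\quad(i\ge2).$$
Block $i$ ends at a time $t\le(1+\eta)|V_i|$. Hence (12) applies with $\gamma=(\beta+\eta)(1+\eta)\le\beta+3\eta$.

If $M(t)\le\beta t+Ck$, we can take $t_0=\lceil Ck/\eta\rceil$. The total length is then $O_{\epsilon,C}(k)$.

**Part 2.** Use (5) with $b=0$, and build the instance one block at a time. End block $i$ at a time $t$ with
$$t-M(t)\ge|V_1|+\dots+|V_{i-1}|+q.$$
Then $|V_i|\ge M(t)+q$, so at least $q$ elements of $V_i$ have been discarded. Choose $O_i$ among them. This choice changes no earlier oracle answer.

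On the resulting fixed instance, the algorithm's answer misses every $O_i$. By Lemma 4, its factor is at most $1/2+O(\eta)$.

**Part 3.** Split the stream into $p$ blocks of lengths $\lfloor n/p\rfloor$ or $\lceil n/p\rceil$. Each length is at least $\max\{q,n/(2p)\}$. With $\delta=\eta/(2p)$, the bound (12) applies with $\gamma=\eta$. ∎

## H Proof of Corollary 1

Theorems 1 and 2 approach the two randomized factors as $\epsilon\to0$. The deterministic algorithm of [16] has factor $1/2-\epsilon$ with memory $O(k/\epsilon)$.

Parts 1 and 2 of Theorem 3 give the upper bounds $1/(2-\beta)$ and $1/2$. For every $\epsilon>0$, no randomized algorithm with polynomially many oracle calls has factor $1-1/e+\epsilon$ for all $k$, even offline [18, 22].

Finally, $1/(2-\beta)\ge1-1/e$ is equivalent to $\beta\ge(e-2)/(e-1)$. ∎
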